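# Adversarial Capacity of Hopfield Networks with One-Step Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An associative memory is robust if it restores a stored pattern after an adversary has corrupted some of its bits. We determine how many patterns a Hopfield network with $n$ neurons can hold when any $r$ errors must be corrected by a single update. For every $1\le r\le n/2-1$, the answer is $2^{\Theta(\min(n,\,n^2/r^2))}$. The upper bound allows arbitrary real weights, and the lower bound uses symmetric ones. At radius of order $\sqrt n$ this gives $2^{\Omega(n)}$ memories, where the networks of Hillar and Tran have $2^{\Theta(\sqrt n)}$. At linear radius it shows that only a constant number of memories is possible.

We then find the leading constant for networks of high rate. For $n^{1/3}\le r=o(\sqrt n)$, the optimal redundancy is $(2+o(1))\,r^2\log_2(n/r^2)$ bits, and weights in $\{-1,0,1\}$ attain it. Finally, we show that interactions among three neurons raise the number of memories at linear radius from a constant to a polynomial in $n$, and no further.

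## 1. Introduction

The network of Hopfield (1982) is the basic model of associative memory. It stores binary patterns as fixed points of a layer of threshold neurons, and it recalls them by updating a corrupted input. The model and its higher-order variants remain central in machine learning (Krotov and Hopfield, 2016), in part because an attention layer can be read as one update of such a memory (Ramsauer et al., 2021).

One would like a memory to have three properties: many stored patterns, tolerance to worst-case errors, and immediate recall. Classical results give the first property together with either of the others. The Hebbian rule stores order $n/\log n$ random patterns and corrects a linear number of *random* errors in one update (McEliece et al., 1987). It also corrects a linear number of *worst-case* errors, if it is allowed $O(\log\log n)$ updates (Komlós and Paturi, 1988).

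This paper asks how far the three properties can be combined when both the weights and the patterns may be chosen freely. To our knowledge, even the order of the logarithm of the number of memories was open. For $r$ of order $\sqrt n$ errors, the known bounds on this logarithm were $\Omega(\sqrt n)$ and $n$. For $r=n/10$, they were $\Omega(1)$ and $O(n)$.

**Our Contributions.** We prove that the logarithm of the largest number of memories is $\Theta(\min(n,n^2/r^2))$ throughout the range $1\le r\le n/2-1$ (Theorem 3). The upper bound makes no assumption on the weights, so it applies to every learning rule.

Next, we show that a network can store $(1-o(1))n$ bits exactly when $r=o(\sqrt n)$. For $n^{1/3}\le r=o(\sqrt n)$, we determine the number of bits lost, including its leading constant (Theorem 4).

Finally, we consider neurons that threshold arbitrary quadratic polynomials. At linear radius, the largest number of memories is then $n^{\Theta(1)}$ (Theorem 5).

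**Comparison with Prior Work.** The closest work is that of Hillar and Tran (2018). They store the cliques of a graph and obtain $2^{\Theta(\sqrt n)}$ memories, each recovered in one update from $\Theta(\sqrt n)$ arbitrary errors. Fiete et al. (2014) store one bit in each of many disjoint blocks of neurons. With blocks large enough to withstand $r$ arbitrary errors, this gives $2^{\Theta(n/r)}$ memories. We square that exponent for $r\ge\sqrt n$ and prove that the result is optimal. Chaudhuri and Fiete (2019) obtain exponentially many memories from expander codes, with recall that takes many updates. The only earlier upper bounds that we know for freely chosen patterns are those that hold for all error-correcting codes.

Our proofs use several existing techniques. Awasthi et al. (2020) convert a worst-case perturbation into a margin, and use the margin to limit the sign patterns of a set of neurons. Lemma 1 makes the same conversion for bit flips. Counting patterns with Sauer's lemma, as they do, would lose a logarithm here and would give nothing for $r\le\sqrt n$. We count by conditioning on random coordinates, as in the pinning lemma of Montanari (2008) and Raghavendra and Tan (2012).

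Memories defined by linear constraints appear in Kumar et al. (2011) and Mazumdar and Rawat (2015), with other recall procedures. Our constraints combine the polynomial matrices of DeVore (2007) with signs, in the manner of Fickus et al. (2012). We count their approximate solutions by a Gaussian argument from discrepancy theory (Gluskin, 1989; Giannopoulos, 1997). The matrix entropy argument for quadratic neurons follows Nayak (1999), whose bound was applied to locally decodable codes by Kerenidis and de Wolf (2004).

## 2. Notation and Preliminaries

We write $[n]=\{1,\dots,n\}$ and set $\operatorname{sgn}(0)=1$. Entropy $H$ and mutual information $I$ are measured in bits. For $T\subseteq[n]$, the vector $X_{T^c}$ consists of the coordinates of $X$ outside $T$.

A *network* on $n$ neurons is given by a matrix $\mathbf W\in\mathbb R^{n\times n}$ and a vector $\mathbf b\in\mathbb R^n$. In state $\mathbf z\in\{\pm1\}^n$, neuron $i$ receives the field
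$$h_i(\mathbf z)=\sum_{j=1}^n W_{ij}z_j+b_i ,$$
and an update replaces $z_i$ by the sign of this field. A *Hopfield network* is a network whose matrix $\mathbf W$ is symmetric with zero diagonal.

**Definition 1.** A pattern $\mathbf x\in\{\pm1\}^n$ is an *$r$-robust memory* if
$$x_i\,h_i(\mathbf z)>0\quad\text{for all } i\in[n] \text{ and all }\mathbf z\text{ within Hamming distance } r\text{ of }\mathbf x. \tag{1}$$

Thus one synchronous update corrects any $r$ errors. Equivalently, one asynchronous pass over the neurons corrects them, whatever the order of the pass.

Let $\mathsf C(n,r)$ be the base-2 logarithm of the largest number of $r$-robust memories of a Hopfield network. Let $\mathsf C^+(n,r)$ be the same quantity for all networks. Then
$$\mathsf C(n,r)\le \mathsf C^+(n,r)\le n .$$
We call $\mathsf C(n,r)$ the *adversarial capacity* and $n-\mathsf C(n,r)$ the *redundancy*.

The strict inequality in (1) does not restrict our upper bounds. If a zero field is resolved to a fixed sign, or to the current state, then a small change of $b_i$ or of $W_{ii}$ removes all ties and preserves the updates.

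We use two standard inequalities.

* **Pinsker's inequality.** Two distributions on $\{\pm1\}$ with means $u$ and $v$ have relative entropy at least $(u-v)^2/(2\ln2)$ bits.
* **Šidák's inequality** (Šidák, 1967). If $(G_1,\dots,G_n)$ is a centered Gaussian vector, then $\Pr[\max_i|G_i|\le\theta]\ge\prod_i\Pr[|G_i|\le\theta]$.

## 3. Adversarial Capacity of Hopfield Networks

We first give a general upper bound and a general construction. We then combine them to obtain the capacity at every radius.

### 3.1 Upper Bounds for Arbitrary Weights

Let $X$ be a random vector in $\{\pm1\}^n$ and fix a neuron $i$. If $X_i$ is not constant, define $\boldsymbol\delta\in\mathbb R^n$ by
$$\delta_j=\tfrac12\big(\mathbb E[X_j\mid X_i=1]-\mathbb E[X_j\mid X_i=-1]\big). \tag{2}$$
In this case $\delta_i=1$. If $X_i$ is constant, set $\boldsymbol\delta=\mathbf 0$. Robustness forces the state of one neuron to shift the means of the others.

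**Lemma 1.** *Suppose that $X$ takes values in the $r$-robust memories of a network, where $1\le r\le n$, and that $X_i$ is not constant. Then $\|\boldsymbol\delta\|_1>r$.*

*Proof.* Let $\mathbf w$ be row $i$ of $\mathbf W$. Let $S$ index its $r$ entries of largest absolute value, and put $\tau=\min_{j\in S}|w_j|$. Given a memory $\mathbf x$, overwrite each coordinate $j\in S$ with $-x_i\operatorname{sgn}(w_j)$. By (1),
$$x_i\Big(\sum_{j\notin S}w_jx_j+b_i\Big)>\sum_{j\in S}|w_j|\ge r\tau .$$
Take the expectation given $X_i=1$ and the expectation given $X_i=-1$, and average the two. The bias cancels, leaving
$$r\tau<\sum_{j\notin S}w_j\delta_j\le\tau\|\boldsymbol\delta\|_1 .$$
Hence $\tau>0$ and $\|\boldsymbol\delta\|_1>r$. ∎

The lemma holds for every distribution on the memories, so it continues to hold after any conditioning. This yields the following bound, which is proved in Appendix A.

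**Theorem 1.** *Let $2\le r\le n$ and $\beta=(r-1)^2/(4\ln2)$. Then*
$$\mathsf C^+(n,r)\le\sum_{t=1}^n\Big(1+\beta\Big(\frac1t-\frac1n\Big)\Big)^{-2}\le1+\frac{4\ln2\cdot n^2}{(r-1)^2}.$$

### 3.2 Networks with Many Robust Memories

Our networks have energy proportional to $\|\mathbf A\mathbf z-\mathbf v\|_2^2$, where $\mathbf A$ has few rows and nearly orthogonal columns. The memories that we count are approximate solutions of $\mathbf A\mathbf x=\mathbf v$.

**Theorem 2.** *Let $q$ be an odd prime, let $1\le D<q$ be an integer, and let $0<\theta<1$. Suppose that $q^2\le n\le q^{D+2}$, and put*
$$K=\frac{q^2}{2}\log_2\frac{41\,n\ln(2n/q^2)}{\theta^2q^2}.$$
*There is a Hopfield network with integer weights $|W_{ij}|\le D$ in which at least $2^{n-K}$ patterns $\mathbf x$ satisfy*
$$x_ih_i(\mathbf x)\ge(1-\theta)(q-1)\quad\text{for all } i. \tag{3}$$
*These patterns are $r$-robust memories whenever $2rD<(1-\theta)(q-1)$.*

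The proof is in Appendix B. The weights are explicit, and the biases are obtained by averaging.

### 3.3 Capacity at Every Radius

The two results match up to a constant factor.

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $1\le r\le n/2-1$,*
$$c\min\Big(n,\frac{n^2}{r^2}\Big)\le\mathsf C(n,r)\le\mathsf C^+(n,r)\le12\min\Big(n,\frac{n^2}{r^2}\Big).$$

When $r=\rho n$, the largest number of memories is $2^{\Theta(1/\rho^2)}$, however large $n$ is. The guarantees of McEliece et al. (1987) and of Komlós and Paturi (1988) therefore cannot be merged by any learning rule. The theorem also shows that asymmetric weights and self-connections change the capacity by at most a constant factor.

### 3.4 Proof Sketch of Theorem 3

For the upper bound, draw a uniformly random memory and reveal its coordinates in a random order. Suppose that $t$ coordinates remain hidden. By Lemma 1, revealing one more shifts the means of the others along a vector of $\ell_1$ norm at least $r-1$. The squared $\ell_2$ norm of this vector is then at least $(r-1)^2/(t-1)$. Pinsker's inequality turns the shift into a loss of entropy for the hidden coordinates. Solving the resulting recursion gives Theorem 1.

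For the lower bound, Theorem 2 gives a network with $16q^2$ neurons, weights in $\{-1,0,1\}$, and $2^{\Omega(q^2)}$ patterns of margin $\Omega(q)$. We replace each neuron by about $n/(16q^2)$ copies. The number of patterns is unchanged and the radius becomes $\Omega(n/q)$. It remains to take $q$ of order $\min(\sqrt n,n/r)$. Appendix B.3 gives the full argument.

## 4. Redundancy of High-Rate Hopfield Networks

For $r\le\sqrt n$, Theorem 3 says only that the capacity is linear in $n$. We now measure how far it falls below $n$.

**Theorem 4.** *Let $r=r(n)$ satisfy $r\to\infty$ and $r=o(\sqrt n)$. Then*
$$n-\mathsf C^+(n,r)\ge(2-o(1))\,r^2\log_2\frac n{r^2}.$$
*If also $r\ge n^{1/3}$, then both $n-\mathsf C(n,r)$ and $n-\mathsf C^+(n,r)$ equal*
$$(2+o(1))\,r^2\log_2\frac n{r^2},$$
*and this value is attained by Hopfield networks with weights in $\{-1,0,1\}$.*

An unrestricted binary code that corrects $r$ errors has optimal redundancy $\Theta(r\log(n/r))$ in this range. Recall in one update therefore costs as much as correcting order $r^2$ errors with an unrestricted decoder.

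The proof is in Appendix C. Theorem 1 alone would give the constant $1/2$ in place of $2$. The adversary of Lemma 1 overwrites fixed coordinates, and about half of them already hold the value it wants. At high rate, we can let the adversary spend almost its whole budget on actual flips. This doubles the effective radius.

**Corollary 1.** *Let $1\le r(n)\le n/2-1$. The rate $\mathsf C(n,r)/n$ tends to $1$ if and only if $r/\sqrt n\to0$. It tends to $0$ if and only if $r/\sqrt n\to\infty$.*

*Proof.* The second claim follows from Theorem 3. If $r=o(\sqrt n)$, apply Theorem 4 at the radius $\max(r,\lceil n^{1/3}\rceil)$. Conversely, suppose that $r\ge\epsilon\sqrt n$ along a subsequence. Then $\beta/n$ stays bounded away from zero. In Theorem 1 each term is at most $1$, and each term with $t\le n/2$ is at most $(1+\beta/n)^{-2}$. So the rate stays bounded away from $1$. ∎

For fixed $\epsilon>0$ and $n^\epsilon\le r<n^{1/3}$, take $D=\lceil1/\epsilon\rceil$, $\theta=1/2$ and a prime $q=\Theta(rD)$ in Theorem 2. Together with Theorem 4, this shows that the redundancy is still $\Theta_\epsilon(r^2\log(n/r^2))$. We do not determine the leading constant in that range.

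## 5. Towards Higher-Order Interactions

Dense associative memories replace linear fields by polynomials (Baldi and Venkatesh, 1987; Krotov and Hopfield, 2016). We treat the first such case, in which each $h_i$ is an arbitrary real polynomial of degree at most two. It includes every network whose energy couples up to three neurons at a time. Definition 1 applies unchanged, and we write $\mathsf C_2(n,r)$ for the resulting capacity.

**Theorem 5.** *There is an absolute constant $c'$ such that, for all $6\le r\le n/16$,*
$$\Big\lfloor\frac n{16r}\Big\rfloor\log_2(8r)\le\mathsf C_2(n,r)\le c'\Big(\frac nr\Big)^7\log_2n .$$
*In particular, for fixed $0<\rho\le1/16$, the largest number of $\lfloor\rho n\rfloor$-robust memories is $n^{\Theta(1)}$.*

The proof is in Appendix D. A robust quadratic neuron need not separate the means of its two classes of memories, so Lemma 1 fails. We show that it must separate their matrices of first and second moments in trace norm. The entropy of such a matrix is at most logarithmic in $n$, and this limits the number of memories.

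## 6. Conclusion

We determined the capacity of Hopfield networks for one-step recall from worst-case errors, up to a constant factor, at every radius $1\le r\le n/2-1$. We also found the asymptotic redundancy for $n^{1/3}\le r=o(\sqrt n)$. Three finer questions remain: the exact rate when $r/\sqrt n$ is constant, the order of the redundancy when $r=n^{o(1)}$, and the correct dependence on $n/r$ in Theorem 5. Our method does not cover fields of degree three or more.

## A. The Entropy of a Random Memory [Proof of Theorem 1]

### A.1 Entropy and Variance of a Bit

The next lemma follows from a sharper inequality of Topsøe (2001). We include a short proof.

**Lemma 2.** *Every $\{\pm1\}$-valued random variable $B$ satisfies $\operatorname{Var}(B)\ge H(B)^{3/2}$.*

*Proof.* Put $z=(\mathbb EB)^2$, so that $\operatorname{Var}(B)=1-z$. We have the expansions
$$1-H(B)=\sum_{k\ge1}c_kz^k,\qquad 1-(1-z)^{2/3}=\sum_{k\ge1}d_kz^k ,$$
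where $c_k=1/(2k(2k-1)\ln2)$, $d_1=2/3$ and $d_{k+1}/d_k=(k-2/3)/(k+1)$. Both sequences are positive and sum to $1$. For $k\ge1$,
$$\frac{c_{k+1}}{c_k}=\frac{k(2k-1)}{(k+1)(2k+1)}\le\frac{k-2/3}{k+1},$$
so $c_k/d_k$ is non-increasing. Hence there is $k_0$ such that $c_k\ge d_k$ for $k\le k_0$ and $c_k\le d_k$ for $k>k_0$. It follows that
$$\sum_k(c_k-d_k)z^k\ge z^{k_0}\sum_k(c_k-d_k)=0 .$$
Thus $H(B)\le(1-z)^{2/3}$. ∎

### A.2 Revealing Coordinates in a Random Order

Let $X$ be any random vector in $\{\pm1\}^n$ and let $t\in[n]$. Independently of $X$, draw a uniform subset $T\subseteq[n]$ of size $t$ and a uniform index $i\in T$. Define
$$g_t=\mathbb E_{T,i}\,H(X_i\mid X_{T^c}).$$
Let $V$ be the variance of $X_i$ and let $\boldsymbol\delta$ be the vector (2), both computed under the conditional law of $X$ given $X_{T^c}$. They are functions of $T$, $i$ and $X_{T^c}$. The vector $\boldsymbol\delta$ vanishes outside $T$.

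**Lemma 3.** *We have $H(X)=\sum_{t=1}^ng_t$ and $\mathbb E V\ge g_t^{3/2}$. For $t\ge2$,*
$$g_t-g_{t-1}\ge\frac1{2\ln2\,(t-1)}\;\mathbb E\Big[V\sum_{j\in T\setminus\{i\}}\delta_j^2\Big]. \tag{4}$$
*In particular, $0\le g_1\le\dots\le g_n\le1$.*

*Proof.* The first identity is the chain rule, averaged over all orders of the coordinates. The bound on $\mathbb EV$ follows from Lemma 2 and Jensen's inequality.

For (4), draw $j$ uniformly from $T\setminus\{i\}$. The pair $(T\setminus\{j\},i)$ has the distribution that defines $g_{t-1}$. Therefore
$$g_t-g_{t-1}=\mathbb E_{T,i}\Big[\frac1{t-1}\sum_{j\in T\setminus\{i\}}I(X_i;X_j\mid X_{T^c})\Big].$$
Fix $T$, $i$ and the value of $X_{T^c}$, and work under the conditional law. The mutual information of $X_i$ and $X_j$ is the expected relative entropy of the law of $X_j$ given $X_i$ from the law of $X_j$. By Pinsker's inequality, it is at least $\operatorname{Var}(\mathbb E[X_j\mid X_i])/(2\ln2)$. Since $\mathbb E[X_j\mid X_i]$ equals $\delta_jX_i$ plus a constant, this variance is $V\delta_j^2$. ∎

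### A.3 Proof of Theorem 1

Let $X$ be uniform on the $r$-robust memories of a network that has at least one. Whenever $V>0$, Lemma 1 applies to the conditional law and gives $\sum_{j\in T\setminus\{i\}}|\delta_j|>r-1$. By the Cauchy–Schwarz inequality,
$$\sum_{j\in T\setminus\{i\}}\delta_j^2\ge\frac{(r-1)^2}{t-1}.$$
Lemma 3 now yields
$$g_t-g_{t-1}\ge\frac{2\beta\,g_t^{3/2}}{(t-1)^2}.$$
If $g_{t-1}>0$, convexity of $g\mapsto g^{-1/2}$ gives
$$g_{t-1}^{-1/2}-g_t^{-1/2}\ge\frac{g_t-g_{t-1}}{2g_t^{3/2}}\ge\frac\beta{(t-1)^2}\ge\beta\Big(\frac1{t-1}-\frac1t\Big).$$
We sum these inequalities and use $g_n\le1$ to obtain
$$g_t\le\Big(1+\beta\Big(\frac1t-\frac1n\Big)\Big)^{-2}.$$
This also holds when $g_t=0$. Summing over $t$ proves the first bound.

For the second bound, note that $1/t-1/n\ge(n-t)/n^2$. The sum is therefore at most
$$1+\int_0^\infty\Big(1+\frac{\beta u}{n^2}\Big)^{-2}du=1+\frac{n^2}\beta .\qquad∎$$

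## B. The Construction [Proofs of Theorems 2 and 3]

### B.1 Two Lemmas

**Lemma 4.** *Let $q$ be an odd prime and let $1\le D<q$. There are $q^{D+2}$ unit vectors in $\mathbb R^{q^2}$ such that, for any two of them, $(q-1)\langle\mathbf a,\mathbf a'\rangle$ is an integer of absolute value at most $D$.*

*Proof.* Let $\chi$ be the quadratic character of $\mathbb F_q$, with $\chi(0)=0$. For each polynomial $f$ over $\mathbb F_q$ of degree at most $D$ and each $e\in\mathbb F_q$, define
$$\mathbf a_{f,e}(u,v)=\frac{\chi(u+e)\,\mathbb 1[v=f(u)]}{\sqrt{q-1}},\qquad(u,v)\in\mathbb F_q^2 .$$
These are unit vectors. If $f\ne f'$, the two polynomials agree on at most $D$ points, which gives the claim for that pair. If $f=f'$ and $e\ne e'$, then
$$\sum_u\chi(u+e)\chi(u+e')=\sum_{y\ne0}\chi\Big(1+\frac{e'-e}y\Big)=\sum_{y\ne1}\chi(y)=-1 .\qquad∎$$

**Lemma 5.** *Let $m\le n$ and $0<\theta<1$. Let $\mathbf A\in\mathbb R^{m\times n}$ have unit columns $\mathbf a_1,\dots,\mathbf a_n$. There is $\mathbf v\in\mathbb R^m$ such that the fraction of $\mathbf x\in\{\pm1\}^n$ with $\max_i|\langle\mathbf a_i,\mathbf A\mathbf x-\mathbf v\rangle|\le\theta$ is at least*
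$$\Big(\frac{\theta^2m}{41\,n\ln(2n/m)}\Big)^{m/2}.$$

*Proof.* Let $\Omega=\{\mathbf y:\max_i|\langle\mathbf a_i,\mathbf y\rangle|\le\theta\}$, and let $\gamma_\sigma$ be the Gaussian measure $N(\mathbf 0,\sigma^2\mathbf I_m)$. Put
$$\sigma_1^2=\frac{\theta^2}{2\ln(2n/m)},\qquad\sigma_2^2=\frac nm ,$$
so that $\sigma_1\le1\le\sigma_2$.

A standard Gaussian satisfies $\Pr[|G|>u]\le e^{-u^2/2}$. Šidák's inequality therefore gives
$$\gamma_{\sigma_1}(\Omega)\ge\Big(1-\frac m{2n}\Big)^n\ge e^{-m}.$$
Comparing the two densities pointwise gives $\gamma_{\sigma_2}(\Omega)\ge(\sigma_1/\sigma_2)^me^{-m}$.

Since $\Omega=-\Omega$, every $\mathbf u\in\mathbb R^m$ satisfies
$$\gamma_{\sigma_2}(\mathbf u+\Omega)=e^{-\|\mathbf u\|_2^2/(2\sigma_2^2)}\int_\Omega\cosh\Big(\frac{\langle\mathbf u,\mathbf y\rangle}{\sigma_2^2}\Big)d\gamma_{\sigma_2}(\mathbf y)\ge e^{-\|\mathbf u\|_2^2/(2\sigma_2^2)}\gamma_{\sigma_2}(\Omega).$$
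Draw $\mathbf x$ uniformly from $\{\pm1\}^n$ and, independently, $\mathbf v\sim\gamma_{\sigma_2}$. We have $\mathbb E\|\mathbf A\mathbf x\|_2^2=n$. By Jensen's inequality,
$$\Pr[\mathbf v\in\mathbf A\mathbf x+\Omega]\ge e^{-m/2}\gamma_{\sigma_2}(\Omega)\ge\Big(\frac{\theta^2m}{2e^3n\ln(2n/m)}\Big)^{m/2}.$$
Some fixed $\mathbf v$ does at least as well as this average, and $2e^3<41$. ∎

### B.2 Proof of Theorem 2

Take $n$ of the vectors from Lemma 4 as the columns of $\mathbf A$, so that $m=q^2$. Take $\mathbf v$ from Lemma 5. Set
$$W_{ij}=-(q-1)\langle\mathbf a_i,\mathbf a_j\rangle\ \ (i\ne j),\qquad W_{ii}=0,\qquad b_i=(q-1)\langle\mathbf a_i,\mathbf v\rangle .$$
This is a Hopfield network with integer weights of absolute value at most $D$. Its fields are
$$h_i(\mathbf x)=(q-1)\big(x_i-\langle\mathbf a_i,\mathbf A\mathbf x-\mathbf v\rangle\big).$$
The patterns counted in Lemma 5 therefore satisfy (3), and there are at least $2^{n-K}$ of them. Flipping $r$ bits changes a field by at most $2rD$, which proves the last claim. ∎

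### B.3 Proof of Theorem 3

**Upper bound.** The bound $\mathsf C^+(n,r)\le n$ always holds, and it settles the case $r=1$. For $r\ge2$, Theorem 1 gives $\mathsf C^+(n,r)\le1+16\ln2\cdot n^2/r^2$. This is at most $12n^2/r^2$, because $n/r\ge2$.

**Lower bound.** Put $Q=\min(\sqrt n,n/r)/256$. Suppose first that $Q<34$. Then it suffices to exhibit two memories. Take all off-diagonal weights equal to $1$ and all biases equal to $0$. The two constant patterns are $r$-robust, since $n-1-2r>0$.

Now suppose that $Q\ge34$. By Bertrand's postulate there is a prime $q$ with $Q/2\le q\le Q$. Then $q\ge17$, so $k=16q^2$ lies between $q^2$ and $q^3$. Apply Theorem 2 with $k$ neurons, $D=1$ and $\theta=1/2$. Here
$$K=\frac{q^2}2\log_2(2624\ln32)\le7q^2 .$$
We obtain a network $(\mathbf W,\mathbf b)$ with $|W_{ij}|\le1$ and at least $2^{9q^2}$ patterns satisfying $x_ih_i(\mathbf x)\ge(q-1)/2$ for all $i$.

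Since $k\le n$, we can partition $[n]$ into blocks $B_1,\dots,B_k$, each of size at least $\lfloor n/k\rfloor\ge n/(32q^2)$. For $u\in B_i$ and $v\in B_j$, define
$$W'_{uv}=\frac{W_{ij}}{|B_i||B_j|},\qquad b'_u=\frac{b_i}{|B_i|}.$$
This is a Hopfield network on $n$ neurons. The field at $u\in B_i$ is $h_i(\bar{\mathbf z})/|B_i|$, where $\bar{\mathbf z}\in[-1,1]^k$ is the vector of block averages of $\mathbf z$.

Take one of the patterns $\mathbf x$, repeat $x_i$ throughout $B_i$, and flip at most $r$ bits. The resulting state satisfies
$$\|\bar{\mathbf z}-\mathbf x\|_1\le\frac{64rq^2}n\le\frac q4<\frac{q-1}2 .$$
Every field thus keeps its sign. Hence $\mathsf C(n,r)\ge9q^2\ge9Q^2/4$. ∎

## C. The Leading Constant [Proof of Theorem 4]

Fix $0<\epsilon<1/10$ and write $\Lambda=\log_2(n/r^2)$. The assumption $r=o(\sqrt n)$ gives $\Lambda\to\infty$ and $r^2\Lambda=o(n)$. Throughout, $n$ is sufficiently large in terms of $\epsilon$.

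### C.1 Upper Bound on the Redundancy

Assume that $r\ge n^{1/3}$. Let $q$ be the least prime greater than $1+2r/(1-\epsilon)$. By the prime number theorem, $q=(2+o(1))r/(1-\epsilon)$. Hence $q^2\le n\le q^3$. Theorem 2 with $D=1$ and $\theta=\epsilon$ gives weights in $\{-1,0,1\}$ and
$$n-\mathsf C(n,r)\le\frac{q^2}2\big(\Lambda+O_\epsilon(\log\Lambda)\big)=\frac{2+o(1)}{(1-\epsilon)^2}\,r^2\Lambda .$$

### C.2 Lower Bound on the Redundancy

Consider any network with $2^{n-K}$ memories that are $r$-robust. We may assume that $K\le2r^2\Lambda$, so $K=o(n)$. Put
$$L=\lfloor\epsilon^3(n-1)/4\rfloor,\qquad s=\lceil\epsilon r\rceil+1 .$$
Then $s\le r\le L/4$. Let $S_i$ index the $L$ entries of largest absolute value in row $i$ of $\mathbf W$.

**Discarding unbalanced memories.** Call $\mathbf x$ *balanced* if, for every $i$ and each $\sigma\in\{\pm1\}$, at least $r$ indices $j\in S_i$ satisfy $x_j=\sigma\operatorname{sgn}(W_{ij})$. By Hoeffding's inequality, the fraction of the cube that is not balanced is at most $2ne^{-L/8}$. This is at most $2^{-K-1}$, because $L=\Theta_\epsilon(n)$ and $K=o(n)$. So at least half of the memories are balanced. Let $X$ be uniform on the balanced memories. Then
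$$n-H(X)\le K+1 .$$

**A stronger form of Lemma 1.** Consider any distribution on the balanced memories under which coordinate $i$ is not constant. We claim that its vector (2) satisfies
$$\sum_{j\in S_i}|\delta_j|>s\qquad\text{or}\qquad\sum_{j\notin S_i}|\delta_j|>2(r-s). \tag{5}$$

Let $\mathbf w$ be row $i$, and let $S'\subseteq S_i$ index its $s$ entries of largest absolute value. Put $\tau'=\min_{j\in S'}|w_j|$ and $\tau=\min_{j\in S_i}|w_j|$. Given a balanced memory $\mathbf x$, overwrite each $j\in S'$ with $-x_i\operatorname{sgn}(w_j)$. Then flip $r-s$ coordinates $j\in S_i\setminus S'$ at which $x_j=x_i\operatorname{sgn}(w_j)$. These coordinates exist because $\mathbf x$ is balanced, and each flip lowers $x_ih_i$ by at least $2\tau$. By (1),
$$x_i\Big(\sum_{j\notin S'}w_jx_j+b_i\Big)>s\tau'+2(r-s)\tau .$$
Averaging as in Lemma 1 gives
$$s\tau'+2(r-s)\tau<\sum_{j\notin S'}w_j\delta_j\le\tau'\sum_{j\in S_i}|\delta_j|+\tau\sum_{j\notin S_i}|\delta_j| ,$$
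which proves (5).

**The entropy increments.** We use the notation of Appendix A.2, with $t\ge2$. Let $\mathcal E$ be the event
$$|S_i\cap(T\setminus\{i\})|\le\epsilon^2(t-1)/4 .$$
The left side has expectation at most $(t-1)L/(n-1)$. By Markov's inequality, $\Pr[\mathcal E]\ge1-\epsilon$.

Suppose that $\mathcal E$ holds and $V>0$, and apply (5) to the conditional law. Recall that $\delta_i=1$ and that $\boldsymbol\delta$ vanishes outside $T$.

* In the first case, $\boldsymbol\delta$ has $\ell_1$ norm greater than $s-1\ge\epsilon r$ on the set $S_i\cap(T\setminus\{i\})$.
* In the second case, it has $\ell_1$ norm greater than $2(r-s)-1\ge2r(1-2\epsilon)$ on the set $T\setminus\{i\}$.

In both cases the Cauchy–Schwarz inequality gives
$$\sum_{j\in T\setminus\{i\}}\delta_j^2\ge\frac{4r^2(1-2\epsilon)^2}{t-1}.$$
Since $V\le1$, we have $\mathbb E[V\mathbb 1_{\mathcal E}]\ge g_t^{3/2}-\epsilon$. Inequality (4) becomes
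$$g_t-g_{t-1}\ge\frac{2r^2(1-2\epsilon)^2}{\ln2\,(t-1)^2}\big(g_t^{3/2}-\epsilon\big). \tag{6}$$

**Summing the increments.** The sequence $g_t$ is non-decreasing and at most $1$, so
$$K+1\ge\sum_{u=1}^n(1-g_u)\ge t(1-g_t).$$
Put $t_0=\lceil(2r^2\Lambda+1)/\epsilon\rceil$, which is $o(n)$. For $t\ge t_0$ we get $g_t\ge1-\epsilon$, and hence $g_t^{3/2}-\epsilon\ge1-3\epsilon$. By (6),
$$
\begin{aligned}
K+1&\ge\sum_{u=1}^n(g_n-g_u)=\sum_{t=2}^n(t-1)(g_t-g_{t-1})\\
&\ge\frac{2r^2(1-7\epsilon)}{\ln2}\sum_{t=t_0+1}^n\frac1{t-1}\ \ge\ 2r^2(1-7\epsilon)\log_2\frac n{t_0}.
\end{aligned}
$$
Finally, $\log_2(n/t_0)=\Lambda-O_\epsilon(\log\Lambda)$. Letting $\epsilon\to0$ here and in C.1 proves the theorem. ∎

## D. Quadratic Fields [Proof of Theorem 5]

### D.1 Lower Bound

Let $k$ be the power of two with $8r\le k<16r$. Let $\boldsymbol\xi^1,\dots,\boldsymbol\xi^k$ be the rows of a Hadamard matrix of order $k$. On a block of $k$ neurons, use the higher-order Hebbian rule
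$$h_i(\mathbf z)=\sum_{\mu=1}^k\xi_i^\mu\langle\boldsymbol\xi^\mu,\mathbf z\rangle^2 .$$
By orthogonality, the squared inner products sum to $k^2$. If $\mathbf z$ is within distance $r$ of $\boldsymbol\xi^\mu$, the $\mu$-th square is at least $(3k/4)^2>k^2/2$. It therefore determines the sign of every field.

Use $\lfloor n/k\rfloor$ disjoint blocks, and give the remaining neurons the constant field $1$. This network has at least $k^{\lfloor n/k\rfloor}$ memories that are $r$-robust. ∎

### D.2 Separation of Moment Matrices

Write $\rho=r/n$, and let $\|\cdot\|_{\rm tr}$ denote the trace norm. For a pattern $\mathbf x$, let $\tilde{\mathbf x}=(\mathbf x,\mathbf 1)\in\{\pm1\}^{2n}$. For a nonempty set $Y$ of patterns, define
$$\boldsymbol\Sigma_Y=\frac1{2n|Y|}\sum_{\mathbf x\in Y}\tilde{\mathbf x}\tilde{\mathbf x}^\top .$$
This matrix is positive semidefinite and has trace one.

For $\mathbf Q\in\mathbb R^{n\times n}$, put $\|\mathbf Q\|_{\infty\to1}=\max_{\mathbf y,\mathbf y'\in[-1,1]^n}\mathbf y^\top\mathbf Q\mathbf y'$. We use Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979): all vectors $\mathbf u_j,\mathbf v_k$ of Euclidean norm at most one satisfy $\sum_{j,k}Q_{jk}\langle\mathbf u_j,\mathbf v_k\rangle\le2\|\mathbf Q\|_{\infty\to1}$.

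**Lemma 6.** *Let $6\le r\le n$. Let $Y^+$ and $Y^-$ be nonempty sets of $r$-robust memories of a network with quadratic fields. Suppose that $x_i=1$ on $Y^+$ and $x_i=-1$ on $Y^-$. Then $\|\boldsymbol\Sigma_{Y^+}-\boldsymbol\Sigma_{Y^-}\|_{\rm tr}\ge\rho^3/640$.*

*Proof.* Put
$$\boldsymbol\Delta=2n(\boldsymbol\Sigma_{Y^+}-\boldsymbol\Sigma_{Y^-}),\qquad s=\lfloor r/2\rfloor,\qquad\eta=\frac{\|\boldsymbol\Delta\|_{\rm tr}}s,\qquad p=\frac{s-1}{n-1}.$$
Since $r\ge6$, we have $s\ge\rho n/4$ and $p\ge\rho/4$.

**Removing heavy coordinates.** The spectral decomposition of $\boldsymbol\Delta$ gives vectors with
$$\Delta_{jk}=\langle\mathbf u_j,\mathbf v_k\rangle,\qquad\|\mathbf u_j\|_2=\|\mathbf v_j\|_2,\qquad\sum_{j=1}^{2n}\|\mathbf u_j\|_2^2=\|\boldsymbol\Delta\|_{\rm tr}.$$
Call the $s$ indices with the largest $\|\mathbf u_j\|_2$ *heavy*. Every other index has $\|\mathbf u_j\|_2^2\le\eta$. Since $s<n$, we can fix an index $j_0>n$ that is not heavy.

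In $h_i$, set all heavy variables to $1$. On the cube, the resulting function has the form
$$f(\mathbf z)=b+\langle\boldsymbol\ell,\mathbf z\rangle+\mathbf z^\top\mathbf Q\mathbf z ,$$
where $\mathbf Q$ is symmetric with zero diagonal, and $\boldsymbol\ell$ and $\mathbf Q$ vanish at heavy indices. We extend $f$ to $\mathbb R^n$ by this formula and write $N=\|\mathbf Q\|_{\infty\to1}$. Since $2s\le r$, we have $x_if(\mathbf z)>0$ whenever $\mathbf z$ is within Hamming distance $s$ of a memory $\mathbf x$.

**Passing to fractional perturbations.** Let $R$ be a uniform $s$-subset of $[n]$ with probability $pn/s\le1$, and let $R$ be empty otherwise. Each index lies in $R$ with probability $p$, and each pair of indices lies in $R$ with probability $p^2$.

Fix $\mathbf y\in[-1,1]^n$ and a memory $\mathbf x$. Replace each $x_j$ with $j\in R$ by an independent sign of mean $y_j$. The resulting state has pairwise independent coordinates and mean $\hat{\mathbf x}+p\mathbf y$, where $\hat{\mathbf x}=(1-p)\mathbf x$. Taking the expectation of $f$ gives
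$$x_i\,f(\hat{\mathbf x}+p\mathbf y)>0\qquad\text{for all }\mathbf y\in[-1,1]^n. \tag{7}$$

**Comparing the two classes.** Let $\Gamma$ be the average of $f(\hat{\mathbf x})$ over $Y^+$ minus its average over $Y^-$.

First, average (7) over $\pm\mathbf y$ on $Y^+$ and over $\pm\mathbf y'$ on $Y^-$. This gives
$$\Gamma>p^2\big(\mathbf y'^\top\mathbf Q\mathbf y'-\mathbf y^\top\mathbf Q\mathbf y\big).$$
For $\mathbf y'=(\mathbf a+\mathbf a')/2$ and $\mathbf y=(\mathbf a-\mathbf a')/2$, the expression in parentheses equals $\mathbf a^\top\mathbf Q\mathbf a'$. Maximizing over $\mathbf a,\mathbf a'\in[-1,1]^n$ gives $\Gamma>p^2N$. In particular, $\Gamma>0$.

Second, moving from $\hat{\mathbf x}$ to $\hat{\mathbf x}+p\mathbf y$ changes the quadratic part of $f$ by at most $(2p(1-p)+p^2)N\le2pN$. Taking $\mathbf y=-x_i\operatorname{sgn}(\boldsymbol\ell)$ in (7) therefore gives
$$\Gamma>2p\|\boldsymbol\ell\|_1-4pN .$$
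Together, the two bounds yield
$$\|\boldsymbol\ell\|_1+2N<\frac\Gamma{2p}+4N\le\frac{5\Gamma}{p^2}.$$

On the other hand, $\Delta_{j_0j}$ is the difference between the means of $x_j$ on the two classes. It has absolute value at most $\eta$ when $j$ is not heavy. By Grothendieck's inequality,
$$\Gamma=(1-p)\sum_{j\le n}\ell_j\Delta_{j_0j}+(1-p)^2\sum_{j,k\le n}Q_{jk}\Delta_{jk}\le\eta\big(\|\boldsymbol\ell\|_1+2N\big).$$
Hence $\eta\ge p^2/5$, and $\|\boldsymbol\Delta\|_{\rm tr}\ge sp^2/5\ge\rho^3n/320$. Dividing by $2n$ proves the lemma. ∎

### D.3 Upper Bound

For a positive semidefinite $2n\times2n$ matrix of trace one, let $S(\boldsymbol\Sigma)=-\operatorname{tr}(\boldsymbol\Sigma\ln\boldsymbol\Sigma)$. Then $0\le S(\boldsymbol\Sigma)\le\ln(2n)$. For two such matrices, the quantum Pinsker inequality (Hiai et al., 1981) states that
$$\operatorname{tr}\big(\boldsymbol\Sigma(\ln\boldsymbol\Sigma-\ln\boldsymbol\Sigma')\big)\ge\tfrac12\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_{\rm tr}^2 .$$

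Put $\lambda=\rho^3/640$ and $\kappa=8\lambda^{-2}\rho^{-1/3}$. We prove by induction on $|Y|$ that every nonempty set $Y$ of $r$-robust memories satisfies
$$\log_2|Y|\le\kappa\,S(\boldsymbol\Sigma_Y). \tag{8}$$
This is clear for $|Y|=1$.

Let $|Y|\ge2$, and let $X,X'$ be independent and uniform on $Y$. By (1), distinct memories have disjoint Hamming balls of radius $r$, so they differ in more than $2r$ coordinates. Since $\Pr[X\ne X']\ge1/2$,
$$\sum_i\operatorname{Var}(X_i)=\tfrac12\mathbb E\|X-X'\|_2^2\ge2r .$$
Choose $i$ with $V=\operatorname{Var}(X_i)\ge\rho$. Lemma 2 gives $H(X_i)\le V^{2/3}\le V\rho^{-1/3}$.

Split $Y$ into $Y^+$ and $Y^-$ according to coordinate $i$, and put $\alpha=|Y^+|/|Y|$. Then $V=4\alpha(1-\alpha)$ and $\boldsymbol\Sigma_Y=\alpha\boldsymbol\Sigma_{Y^+}+(1-\alpha)\boldsymbol\Sigma_{Y^-}$. Apply the quantum Pinsker inequality to the pairs $(\boldsymbol\Sigma_{Y^+},\boldsymbol\Sigma_Y)$ and $(\boldsymbol\Sigma_{Y^-},\boldsymbol\Sigma_Y)$, and average with weights $\alpha$ and $1-\alpha$. By Lemma 6,
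$$S(\boldsymbol\Sigma_Y)-\alpha S(\boldsymbol\Sigma_{Y^+})-(1-\alpha)S(\boldsymbol\Sigma_{Y^-})\ge\tfrac12\alpha(1-\alpha)\lambda^2=\frac{V\lambda^2}8\ge\frac{H(X_i)}\kappa .$$
The chain rule gives
$$\log_2|Y|=H(X_i)+\alpha\log_2|Y^+|+(1-\alpha)\log_2|Y^-| .$$
The last two displays and the induction hypothesis for $Y^+$ and $Y^-$ prove (8).

Taking $Y$ to be the set of all $r$-robust memories, we conclude that
$$\mathsf C_2(n,r)\le8\cdot640^2\,\rho^{-19/3}\ln(2n)\le c'\rho^{-7}\log_2n .\qquad∎$$
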